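# The Critical Horizon of Linear Prediction for Douglas–Rachford Splitting on Two Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear prediction scheme of Poon and Liang fits a recurrence of order $q$ to the steps of a first-order method and then jumps $s$ steps ahead. In this paper, we ask how large the horizon $s$ can be if the jumps are repeated without a safeguard. For Douglas–Rachford splitting on two subspaces, the answer is $s\sim q$. We first prove convergence for every firmly non-expansive affine map with a fixed point when $q\ge2$ and $s\le q-\sqrt{3q\log q}$. Then, for one jump every $q+m$ iterations, we show that some pair of subspaces and some starting point give geometric divergence as soon as $s\ge q+m$ for odd $q$, or $s\ge q+O_m(\log q)$ for even $q$. Hence, for fixed $m$ and small angles, the best speed-up that can be guaranteed without a safeguard tends to $2$ as $q\to\infty$.**

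## I. Introduction

Many first-order methods are fixed-point iterations
$$z_{k+1}=\mathcal F(z_k). \tag{I.1}$$
Poon and Liang [1] observed that their trajectories become regular, for instance a spiral for Douglas–Rachford splitting (DR) on polyhedral problems. They proposed to follow the trajectory by linear prediction with *memory* $q$ and *horizon* $s$.

Global convergence of that scheme is obtained in [1]–[3] from a safeguard which makes the jumps summable. The acceleration estimate [2, Proposition 4.3] concerns one jump from an unperturbed orbit. Neither result describes what repeated full jumps do. We therefore ask: *for which horizons does the scheme converge on its own?*

Related work does not address the horizon. The limit $s=+\infty$ is a form of minimal polynomial extrapolation, which recovers the DR limit on affine subspaces once the memory covers the whole Krylov space [4]. With less memory it corresponds to the restarted full orthogonalisation method, whose initial residual norms can be arbitrary for general matrices [5]. Anderson acceleration can diverge on non-linear contractions [6]. In our setting the map is linear and normal, $s$ is finite, and the bounds for convergence and divergence match to first order.

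Sections II–V contain the statements. The proofs are in the appendix.

## II. Linear prediction on a spiral

Let $T_1,T_2\subset\mathbb R^n$ be subspaces with projectors $\mathcal P_1,\mathcal P_2$. DR for their indicator functions is the linear map
$$M=\tfrac12(\mathrm{Id}+Q),\qquad Q=(2\mathcal P_1-\mathrm{Id})(2\mathcal P_2-\mathrm{Id}). \tag{II.1}$$
The matrix $Q$ is orthogonal, and (I.1) converges at the rate $\cos\omega$, where $\omega$ is the Friedrichs angle [7]. Up to translation, (II.1) is also the exact form of polyhedral DR near a non-degenerate fixed point [8]. More generally, a linear map $M=\frac12(\mathrm{Id}+Q)$ is firmly non-expansive if and only if $\|Q\|\le1$.

For $c\in\mathbb R^q$, let $H(c)=[c,e_1,\dots,e_{q-1}]$ be the companion matrix.

**Algorithm 1:** Linear prediction without safeguard

**Initial:** integers $q,s,m\ge1$, period $p=q+m$, and $y_0\in\mathbb R^n$.

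**Repeat** for $j\ge0$:

- Set $z_0=y_j$. For $k=1,\dots,p$, compute $z_k=\mathcal F(z_{k-1})$ and $v_k=z_k-z_{k-1}$.
- With $V_k=[v_k,\dots,v_{k-q+1}]$, choose $c\in\mathrm{Argmin}_c\|v_p-V_{p-1}c\|$ and set
$$C=H(c),\qquad y_{j+1}=z_p+V_p\textstyle\sum_{i=1}^sC^ie_1 .$$

For $m\ge2$ this is the scheme of [2, Remark 4.1] with full jumps. For $m=1$ it is the scheme of [1], with the convention that the first difference after a jump is measured from the extrapolated point.

Fix $m$. We call $(q,s)$ *safe* if $y_j$ converges for every $n$, every pair of subspaces and every $y_0$. Throughout, $\Lambda(\zeta)\stackrel{\rm def}{=}(1+\zeta)/2$ and $N\stackrel{\rm def}{=}q+s$, and all polynomials are real.

**Lemma II.1.** *Let $\mathcal F=M=\Lambda(Q)$ be linear and put $r=v_m=M^{m-1}(M-\mathrm{Id})y_j$. Then*
$$y_{j+1}=M^mP(Q)\,y_j,$$
*where $P$ is the remainder of $\Lambda^N$ modulo $(\zeta-1)\Phi$, and $\Phi$ minimises $\|\Phi(Q)r\|$ among monic polynomials of degree $q$.*

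The polynomial $\Phi$ depends on $y_j$, so Algorithm 1 is non-linear even when $\mathcal F$ is linear.

## III. Convergence for short horizons

Let $B$ be a binomial random variable with parameters $(N,\frac12)$, and define
$$\sigma(q,s)\stackrel{\rm def}{=}4\sum_{i\ge q-1}\big(\mathbb E(B-i)_+\big)^2 .$$

**Theorem III.1.** *Let $q\ge2$. Let $\mathcal F\ne\mathrm{Id}$ be affine and firmly non-expansive, with linear part $M$ and at least one fixed point. Let $z^\star$ be the fixed point nearest to $y_0$, and $\kappa$ the smallest non-zero singular value of $\mathrm{Id}-M$.*

*(i) If $\sigma=\sigma(q,s)<1$, then*
$$\|y_j-z^\star\|\le\kappa^{-1}\big(1-(1-\sigma)\kappa^2\big)^{j/2}\|y_0-z^\star\| .$$
*The condition $\sigma<1$ holds whenever $s\le q-\sqrt{3q\log q}$.*

*(ii) If $\mathcal F$ is given by (II.1) and $s\le q-4\sqrt{q\log q}$, then $\|y_j-z^\star\|=O(\chi^j)$, where*
$$\chi^2=\max\Big\{\cos^{2(p+s)}\omega+\tfrac{16}q\sin^2\omega,\ \tfrac{16}q\Big\}.$$

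The bound in (i) keeps all iterates close to $z^\star$ when $y_0$ is close. It therefore also gives local convergence for polyhedral DR near a non-degenerate fixed point. Part (ii) says that, for small $\omega$, the $s$ predicted steps are worth almost $s$ true steps in every cycle.

## IV. Divergence for long horizons

Define
$$\bar s(q)\stackrel{\rm def}{=}\begin{cases}q+m,& q\text{ odd},\\ 2^m+3,& q=2,\\ 1+\big\lfloor (q+m+1)(8q)^{\frac{m+2}{q-2}}\big\rfloor,& q\ge4\text{ even}.\end{cases}$$
For fixed $m$, the last expression is $q+(m+2)\log q+O(1)$.

**Theorem IV.1.** *Let $q,m\ge1$ and $s\ge\bar s(q)$ be integers. Let $n=q+1$ if $q$ is odd and $n=q+2$ if $q$ is even. There exist subspaces $T_1,T_2\subset\mathbb R^n$, a point $y_0\neq0$ and $\varrho>1$ such that Algorithm 1 applied to (II.1) satisfies*
$$\|y_j\|=\varrho^j\|y_0\|\qquad\text{for all }j .$$
*In every cycle, $V_{p-1}$ has full column rank and $C$ has spectral radius less than $1$.*

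Since $y_0$ can be rescaled, even local convergence fails. The spectral radius test used in [2] does not detect the failure.

The threshold has a simple source. One cycle applies a polynomial of degree at most $p$ in $Q$, which imitates $\Lambda^{p+s}$ near $\zeta=1$. The slope of $\Lambda^{p+s}$ there is $(p+s)/2$. A polynomial of degree $p$ bounded by $1$ on the unit circle has slope at most $p$. The work lies in finding an orbit on which the resulting amplification recurs forever.

Let $\chi_*(\omega)$ be the supremum of $\limsup_j\|y_j-z^\star\|^{1/j}$ over all starting points and all pairs of subspaces with Friedrichs angle $\omega$. The *speed-up* over DR, per evaluation of $\mathcal F$, is
$$\liminf_{\omega\to0}\ \frac{\log\chi_*(\omega)}{p\log\cos\omega}.$$

**Corollary IV.2.** *Fix $m$ and let $q\to\infty$. The largest safe horizon and the smallest unsafe horizon are both $q+O(\sqrt{q\log q})$. The largest speed-up over safe horizons tends to $2$.*

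*Proof.* The first claim combines Theorems III.1 and IV.1. For two lines in the plane and $q\ge2$, we have $\Phi(Q)r=0$, so $y_{j+1}=M^{p+s}y_j$. The speed-up is thus at most $(p+s)/p$, which is at most $2+o(1)$ for safe $s$. For $s=\lfloor q-4\sqrt{q\log q}\rfloor$, Theorem III.1(ii) gives at least $(p+s-16/q)/p=2-o(1)$. ∎

## V. Examples and open cases

Take $q=m=1$ and two lines with $\cos^2\omega=t$. Each cycle multiplies $\|y_j\|^2$ by
$$t\big(1+((t+\dots+t^s)^2-1)(1-t)\big).$$
This is less than $1$ for $s=1$, but exceeds $1.07$ for $s=2=\bar s(1)$ and $t=0.9$. For $m=1$ and the memory $q=3$ singled out in [1], every horizon $s\ge4$ is unsafe.

Straight-line trajectories have no such restriction. Let $M$ be symmetric with spectrum in $]-1,1]$, as for linearised Forward–Backward splitting. In the notation of Appendix A, $y_{j+1}=M(z_{m-1}+\sum_{i<N}\Lambda(G)^ir)$. The bracket results from $N$ unit gradient steps on $\frac12\langle z,(\mathrm{Id}-M)z\rangle$ restricted to $z_{m-1}+\mathcal K$, the first of which gives $z_m$. This energy therefore decays geometrically for every $s$.

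Some questions remain open. We do not locate the threshold within the window of Corollary IV.2, and we do not claim that divergence occurs on an open set of starting points. The bound $\bar s(q)$ is also crude for small even $q$. In particular, $(4,2)$ is safe because $\sigma(4,2)=965/1024$, but the pair $(4,80)$ used in the experiments of [1] is not decided here.

## Appendix

### A. Proof of Lemma II.1

Put $\Phi=2^q(\Lambda^q-\sum_ic_i\Lambda^{q-i})$. As $c$ varies, $\Phi$ runs through all monic polynomials of degree $q$. Since $v_{m+i}=M^ir$, we have $v_p-V_{p-1}c=2^{-q}\Phi(Q)r$.

The matrix $C$ represents multiplication by $\Lambda$ modulo $\Phi$ in the basis $\Lambda^{q-1},\dots,1$. Hence
$$V_pC^ie_1=M(\Lambda^{q-1+i}\bmod\Phi)(Q)r .$$
Also $z_p=z_m+M\sum_{i<q}M^ir$. With $f=(\sum_{i<N}\Lambda^i)\bmod\Phi$, we get $y_{j+1}=z_m+Mf(Q)r$. As $Mr=(M-\mathrm{Id})z_m$, the claim holds with $P=1+(\Lambda-1)f$. ∎

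We also use the standard Arnoldi compression [9]. Let $\mathcal K=\{u(Q)r:\deg u<q\}$, let $\Pi$ be its orthogonal projector, and put $G=\Pi Q|_{\mathcal K}$. Then $u(G)r=\Pi u(Q)r$ for $\deg u\le q$. The normal equations give $\Pi\Phi(Q)r=0$, and $r$ is cyclic for $G$. Therefore
$$\Phi(G)=0,\qquad P(G)=\Lambda(G)^N,\qquad f(Q)r=\textstyle\sum_{i<N}\Lambda(G)^ir. \tag{A.1}$$

### B. Proof of Theorem III.1

Translate $z^\star$ to $0$. As in the random-walk approach to approximating matrix powers [10], we write powers as binomial averages:
$$\Lambda^N=\mathbb E\,\zeta^B,\qquad \tfrac12\sum_{i<N}\Lambda^i=\frac{\Lambda^N-1}{\zeta-1}=\sum_{i\ge0}\mathbb P(B>i)\,\zeta^i .$$
Put $\beta_i=(\mathrm{Id}-\Pi)QG^ir$, which vanishes for $i\le q-2$. By (A.1), the decomposition of $P(Q)r$ along $\mathcal K$ and $\mathcal K^\perp$ is
$$P(Q)r=\Lambda(G)^Nr+\sum_i\mathbb P(B>i)\,\beta_i. \tag{B.1}$$

*Part (i).* For $i\ge1$, let
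$$\delta_i=\beta_i-\beta_{i-1}=(\mathrm{Id}-\Pi)QG^{i-1}(G-\mathrm{Id})r .$$
Every $x\in\mathcal K$ satisfies $\|(\mathrm{Id}-\Pi)Qx\|^2\le\|x\|^2-\|Gx\|^2$. Since $q\ge2$, we have $Gr=Qr$, and telescoping gives
$$\textstyle\sum_i\|\delta_i\|^2\le\|(\mathrm{Id}-Q)r\|^2=4\|(\mathrm{Id}-M)r\|^2. \tag{B.2}$$
The sum in (B.1) equals $\sum_{i\ge q-1}\mathbb E(B-i)_+\,\delta_i$. By Cauchy–Schwarz, its squared norm is at most $\sigma\|(\mathrm{Id}-M)r\|^2$. The first term of (B.1) satisfies
$$\|\Lambda(G)^Nr\|^2\le\|Mr\|^2\le\|r\|^2-\|(\mathrm{Id}-M)r\|^2 .$$
Adding the two bounds,
$$\|P(Q)r\|^2\le\|r\|^2-(1-\sigma)\|(\mathrm{Id}-M)r\|^2. \tag{B.3}$$

Both $y_j$ and $r$ lie in $\mathrm{ran}(\mathrm{Id}-M)=\ker(\mathrm{Id}-M)^\perp$, where $\|(\mathrm{Id}-M)x\|\ge\kappa\|x\|$. The vector $r$ of the next cycle is $M^mP(Q)r$, and $(M-\mathrm{Id})y_{j+1}=MP(Q)r$. Initially $\|r\|\le\|y_0\|$. Iterating (B.3) gives the stated estimate.

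It remains to bound $\sigma$. Let $d=q-s>0$. Hoeffding's inequality $\mathbb P(B\ge N/2+h)\le e^{-2h^2/N}$ and $N\le2q$ give
$$\mathbb P(B\ge q+l)\le e^{-d^2/4q}\,e^{-ld/q}\qquad(l\ge0). \tag{B.4}$$
Summing geometric series and using $0<d/q<1$,
$$\sigma\le\frac{4e^{-d^2/2q}}{(1-e^{-d/q})^2(1-e^{-2d/q})}\le12\,(q/d)^3e^{-d^2/2q}.$$
If $d\ge\sqrt{3q\log q}$, then $s\ge1$ forces $q\ge6$, and $\sigma\le12(3\log q)^{-3/2}<1$.

*Part (ii).* Telescoping gives $Q^Br=G^Br+\sum_{i<B}Q^{B-1-i}\beta_i$. Taking expectations and comparing with (B.1),
$$P(Q)r=M^Nr+(\mathrm{Id}-Q)x,\qquad x=\mathbb E\sum_{i=q-1}^{B-2}\ \sum_{l=0}^{B-2-i}Q^l\beta_i .$$
The double sum is empty unless $B>q$. It has at most $s^2$ terms, each of norm at most $s\|(\mathrm{Id}-Q)r\|$ by (B.2). By (B.4), $s^3\,\mathbb P(B>q)\le1/q$, so $\|x\|\le\|(\mathrm{Id}-Q)r\|/q$.

Since $Q$ is orthogonal, $\|(\mathrm{Id}-Q^T)M^Nr\|\le\|(\mathrm{Id}-Q)r\|$. Expanding the square yields
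$$\|P(Q)r\|^2\le\|M^Nr\|^2+\tfrac{16}q\|(\mathrm{Id}-M)r\|^2 .$$
On $\mathrm{ran}(\mathrm{Id}-M)$, the normal matrix $M$ has eigenvalues $\lambda$ with $t=|\lambda|^2\in[0,\cos^2\omega]$ and $|1-\lambda|^2=1-t$. The convex function $t^N+\frac{16}q(1-t)$ is largest at an endpoint of this interval. Hence $\|M^mP(Q)r\|\le\chi\|r\|$, and we conclude as in (i). ∎

### C. Proof of Theorem IV.1

We seek a spectral measure that one cycle multiplies by a constant $\varrho^2>1$. For $q\ne2$, it arises as an equilibrium between a polynomial and a measure. This idea is modelled on the minimax theory of Krylov methods for normal matrices [11]. Self-reproducing Arnoldi vectors for orthogonal matrices appear in [12]. Here the two sides have different objectives, so we use a fixed-point theorem in place of minimax.

Write $\|\cdot\|_\infty$ for the maximum modulus on the unit circle. We need the following classical facts.

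- *Glicksberg's theorem* [13]. On a non-empty compact convex subset of a Hausdorff locally convex space, a set-valued self-map with closed graph and non-empty convex values has a fixed point.
- *Bernstein's inequalities.* If $\deg u\le l$, then $\|u'\|_\infty\le l\|u\|_\infty$ and $|u'(0)|\le(l/h)\max_{[-h,h]}|u|$.
- *Von Neumann's inequality.* If $\|G\|\le1$, then $\|u(G)\|\le\|u\|_\infty$.

For $t\in[0,1]$, let $\zeta(t)=e^{2\mathrm i\arccos\sqrt t}$. At this point,
$$4t=2+\zeta+\zeta^{-1},\qquad|\Lambda|^2=t,\qquad|\zeta-1|^2=4(1-t).$$
For a finite positive measure $\mu$ on $[0,1]$, put $\|u\|_\mu^2=\int|u(\zeta(t))|^2d\mu$. Its *nodes* are the points $\zeta(t)^{\pm1}$ with $t\in\mathrm{supp}\,\mu$. A *minimiser for $\mu$* is a monic polynomial of degree $q$ with least $\|\cdot\|_\mu$. It is unique if there are at least $q$ nodes.

Reflecting zeros into the closed unit disc does not increase $\|\cdot\|_\mu$. Hence some minimiser lies in the compact convex set $\mathcal C$ of monic polynomials of degree $q$ with $\|\Phi\|_\infty\le2^q$.

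Given $\Phi$, let $P$ be the remainder in Lemma II.1. Set $S=\Lambda^mP$ and define the *amplification*
$$A(t)=|S(\zeta(t))|^2=t^m|P(\zeta(t))|^2 .$$
This is a polynomial in $t$ which depends continuously on $\Phi$. It satisfies $A(0)=0$, $A(1)=1$ and
$$A'(t)=t^{m-1}g(t),\qquad g\not\equiv0,\quad\deg g\le q. \tag{C.1}$$
In particular, $A$ has at most $q$ critical points in $]0,1[$.

**Lemma C.1.** *Let $\Phi$ be a minimiser for $\mu\ne0$.*

*(a) If $\mu$ has $n>q$ nodes and $A=\varrho^2>1$ on $\mathrm{supp}\,\mu$, then the conclusions of Theorem IV.1 hold in $\mathbb R^n$.*

*(b) If $\mu$ has at most $q$ nodes and $A\ge1$ on $\mathrm{supp}\,\mu$, then $\mathrm{supp}\,\mu=\{1\}$ and $S'(1)=(p+s)/2$.*

*Proof.* (a) The support is a finite subset of $]0,1[$. For each of its points $t$, take a plane containing two lines at angle $\arccos\sqrt t$. Let $T_1,T_2$ be the orthogonal sums of these lines. Choose $r$ whose component in that plane has squared norm $\mu(\{t\})$. Then $\|u(Q)r\|=\|u\|_\mu$ for all $u$.

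Put $y_0=M^{1-m}(M-\mathrm{Id})^{-1}r$. The matrix $V_{p-1}$ has full column rank, and the first cycle selects $\Phi$. In every plane, $S(Q)$ is $\varrho$ times a rotation. The next cycle therefore sees the measure $\varrho^2\mu$ and selects $\Phi$ again. By induction, $\|y_j\|=\varrho^j\|y_0\|$.

Finally, $C$ represents $\Lambda(G)$, and $\|G\|\le1$. An eigenvalue of $C$ of modulus $1$ would give a non-zero fixed vector of $G$, hence of $Q$. There is none.

(b) The minimum is $0$, so $\Phi$ vanishes at all nodes. There $S=\Lambda^{p+s}$, so $A=t^{p+s}$, which forces $t=1$. Thus $\Phi(1)=0$, and $(\zeta-1)^2$ divides $S-\Lambda^{p+s}$. ∎

#### Odd $q$

Consider pairs $(\Phi,\mu)$ with $\Phi\in\mathcal C$ and $\mu$ a probability measure on $[0,1]$, in the weak topology. Map such a pair to all $(\tilde\Phi,\tilde\mu)$ for which $\tilde\Phi\in\mathcal C$ is a minimiser for $\mu$ and $\tilde\mu$ maximises $\int A\,d\tilde\mu$, where $A$ is the amplification of $\Phi$. The values are non-empty and convex. The graph is closed because both objectives are jointly continuous.

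At a fixed point, $\Phi$ is a minimiser for $\mu$, and
$$A=\varrho^2\stackrel{\rm def}{=}\max_{[0,1]}A\ge1\quad\text{on }\mathrm{supp}\,\mu .$$

Suppose that $\mu$ has at most $q$ nodes. By Lemma C.1(b), $\varrho=1$. The polynomial $\tilde S(\zeta)=\zeta^pS(1/\zeta)$ is then bounded by $1$ on the unit disc, with $\tilde S(1)=1$ and $\tilde S(-1)=0$. Hopf's boundary lemma for the non-constant harmonic function $\mathrm{Re}\,\tilde S$ gives
$$0<\tilde S'(1)=p-S'(1)=(p-s)/2 .$$
This contradicts $s\ge p$.

So $\mu$ has more than $q$ nodes. Since $0\notin\mathrm{supp}\,\mu$ and $q$ is odd, $\mu$ has $k\ge(q+1)/2$ atoms in $]0,1[$. Each is a critical point of $A$, and Rolle's theorem gives another between consecutive atoms. By (C.1), $2k-1=q$ and there are no further critical points in $]0,1[$.

If $\varrho=1$, Rolle's theorem would give one more between the last of these atoms and $t=1$. Hence $\varrho>1$, there are exactly $q+1$ nodes, and Lemma C.1(a) applies.

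#### Even $q\ge4$

For even $q$, the preceding count falls short by one. We repair it by opening a gap next to $t=0$ and placing an extra atom in it. Put
$$b=\frac1{16q^2},\qquad 1-a=(8q)^{-\frac{2m+4}{q-2}} .$$
Then $a\ge1-e^{-1/q}\ge2b$, and the hypothesis reads $s\sqrt{1-a}>p+1$.

For a probability measure $\nu$ on $[a,1]$ and $t_*\in[0,b]$, write $\zeta_*=\zeta(t_*)$ and define
$$\gamma=\min\{\|u\|_\nu^2:\deg u<q,\ |u(\zeta_*)|=1\},\qquad\mu=\nu+(\gamma/b)\,\delta_{t_*}.$$
If $\nu$ has fewer than $q$ nodes, then $\gamma=0$. Otherwise $\|\cdot\|_\nu$ is a norm on these polynomials, so $\gamma$ is positive and continuous near $(\nu,t_*)$. As an infimum of ratios, $\gamma$ is upper semi-continuous, so it is continuous at its zeros too.

Put $\varrho^2=\max_{[a,1]}A\ge1$. Apply Glicksberg's theorem to triples $(\Phi,\nu,t_*)$, mapped to the product of:

- the minimisers for $\mu$ in $\mathcal C$;
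- the probability measures $\tilde\nu$ on $[a,1]$ maximising $\int A\,d\tilde\nu$;
- the maximisers over $t\in[0,b]$ of $t\,(\varrho^2-A(t_*))$.

At a fixed point, $\Phi$ is a minimiser for $\mu$ and $A=\varrho^2$ on $\mathrm{supp}\,\nu$. Since $A(0)=0$, we have $t_*>0$, and either $A(t_*)=\varrho^2$ or
$$t_*=b\quad\text{and}\quad A(b)<\varrho^2. \tag{C.2}$$
The measure $\mu$ has finite support. We realise it by $Q$ and $r$ as in Lemma C.1, so that (A.1) is available.

*Step 1: $\nu$ has at least $q$ nodes.* Otherwise $\mu=\nu$, and Lemma C.1(b) gives $\varrho=1$ and $S'(1)=(p+s)/2$. Consider $\mathrm{Im}(e^{-\mathrm ip\theta}S(e^{2\mathrm i\theta}))$, multiplied by $\cos\theta$ if $p$ is even. It is a combination of sines of odd multiples of $\theta$, hence a polynomial of degree at most $p+1$ in $\sin\theta$. It is bounded by $1$ for $|\sin\theta|\le\sqrt{1-a}$, and its derivative at $0$ is $2S'(1)-p=s$. Bernstein's inequality gives $s\sqrt{1-a}\le p+1$, a contradiction.

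Thus $\gamma>0$, and $\nu$ has atoms $t_1<\dots<t_k$ in $[a,1[$ with $k\ge q/2$. Counting $t_2,\dots,t_k$ and the Rolle points between atoms,
$$A\text{ has at least }2k-2\ge q-2\text{ critical points in }]t_1,t_k]. \tag{C.3}$$

*Step 2: under (C.2), $\max_{[0,1]}A\ge\varrho^2b^{-m-1}$.* Let $l=(q-2)/2$ and $\eta=2(1-a)^l\le1$. With the Chebyshev polynomial $\mathsf T_l$, define
$$W(\zeta)=\eta\,\zeta^l\,\mathsf T_l\Big(\frac{2t-1-a}{1-a}\Big),\qquad t=\frac{2+\zeta+\zeta^{-1}}4 .$$
This polynomial is monic of degree $q-2$, and $|W|\le\eta$ for $t\in[a,1]$. Since $a\ge2b$ and $|\mathsf T_l(x)|\ge|x|^l$ for $|x|\ge1$, we have $|W(\zeta_*)|\ge2$.

Put $J=\int(1-t)\,d\nu>0$. Testing the definition of $\gamma$ with a multiple of $(\zeta-1)W$ gives
$$\gamma(1-b)|W(\zeta_*)|^2\le\eta^2J .$$
In particular $\gamma\le J/2$. As $|\zeta^2-1|^2=16t(1-t)$, we also get
$$\|\Phi\|_\mu^2\le\|(\zeta^2-1)W\|_\mu^2\le32\eta^2J .$$

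Write $P=\alpha\Phi+P_0$ with $\deg P_0<q$. The two terms are orthogonal for $\mu$, and (A.1) gives $\|P_0\|_\mu=\|\Lambda(G)^Nr\|\le\|\Lambda\|_\mu$. Since $|P|^2\ge\varrho^2$ on $\mathrm{supp}\,\nu$,
$$\alpha^2\|\Phi\|_\mu^2\ge\int(|P|^2-t)\,d\mu\ge\varrho^2J-\gamma\ge\varrho^2J/2 .$$
The coefficient of $\zeta^p$ in $S$ is $2^{-m}\alpha$. Therefore
$$\max_{[0,1]}A\ge4^{-m}\alpha^2\ge\frac{4^{-m}\varrho^2}{64\eta^2}=q^2\varrho^2b^{-m-1}.$$

*Step 3: (C.2) is impossible.* Assume (C.2), and let $\xi$ maximise $A$ on $[0,1]$. By Step 2, $\xi\in\,]0,a[$ and $\xi\ne b$.

Suppose $\xi<b$. Then $A$ has a local minimum in $]\xi,t_1[$ with value below $\varrho^2$. Its maximum over $[b,1]$ is at least $\varrho^2$ and is attained in $]b,t_1]$. Together with $\xi$, these are three critical points in $]0,t_1]$, contradicting (C.1) and (C.3). So $\xi>b$.

By (C.3), we can write $g(t)=g_0(t)\prod_{i=1}^{q-1}(\xi_i-t)$, with all $\xi_i\ge\xi$ and $g_0$ affine. Now $g$ is positive just to the right of $0$ and just to the left of $\xi$, so $g_0>0$ on $]0,\xi[$. Hence $g(t)/t$ is non-increasing on $]0,\xi]$. The identity
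$$A(t)=t^m\int_0^1x^{m-1}g(xt)\,dx \tag{C.4}$$
shows that $A(t)/t^{m+1}$ is non-increasing there as well. Thus $A(b)\ge b^{m+1}A(\xi)\ge\varrho^2$, contradicting (C.2).

We conclude that $A=\varrho^2$ on all of $\mathrm{supp}\,\mu$. Rolle's theorem gives a critical point $\xi_0\in\,]t_*,t_1[$. Then $2k-1\le q$, so $k=q/2$.

*Step 4: $\varrho>1$.* Suppose $\varrho=1$. There is then a further critical point in $]t_k,1[$, and we have found all $q$ zeros of $g$. The smallest is $\xi_0$, so $g$ is positive and decreasing on $[0,\xi_0[$. By (C.4), $|P|^2=A/t^m$ decreases on $[0,\xi_0]$.

Moreover, $A(\xi_0)>A(t_*)=1$, the function $A$ is monotone on $[\xi_0,t_1]$, and $A\le1$ on $[t_1,1]$. So on $[\xi_0,1]$, both $A$ and $A/t^m$ are largest at $\xi_0$. It follows that
$$\|P\|_\infty=|P(-1)|\ge|P(\zeta_*)|=t_*^{-m/2}\ge4q. \tag{C.5}$$

Let $u$ attain $\gamma$, and put $x=u(Q)r\in\mathcal K$. Then $\|x\|^2\ge\gamma/b$ and $\|(Q+\mathrm{Id})x\|^2=4\int t|u|^2d\mu\le8\gamma$. Hence
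$$\|(G+\mathrm{Id})x\|\le\sqrt{8b}\,\|x\|=\|x\|/(\sqrt2\,q).$$
Write $P=P(-1)+(\zeta+1)P_1$. The inequalities of von Neumann and Bernstein give
$$\|P_1(G)\|\le\|P_1\|_\infty\le\|P'\|_\infty\le q|P(-1)| .$$
By (A.1), $\|P(G)\|\le1$. From $P(-1)x=P(G)x-P_1(G)(G+\mathrm{Id})x$, we obtain $|P(-1)|\le1+|P(-1)|/\sqrt2$. So $|P(-1)|<4$, contradicting (C.5).

Thus $\varrho>1$, the measure $\mu$ has exactly $q+2$ nodes, and Lemma C.1(a) applies.

#### The case $q=2$

Here $N\ge2^m+5$. Take $\mu=\delta_{t_0}+\varepsilon\delta_{t_*}$ with $t_0\in[\frac34,1]$, $t_*\in[0,\frac12]$ and $\varepsilon>0$. The minimiser is unique and depends continuously on $(t_0,t_*)$.

For $t_0=1$, write it as $\alpha+(\zeta-1)(\zeta-x)$. Minimality gives $\alpha^2\le16\varepsilon$ and $x=2t_*-1-\alpha/2$. So it tends to $4(\Lambda-1)(\Lambda-t_*)$ as $\varepsilon\to0$, uniformly in $t_*$. For this limit,
$$P=1+N(\Lambda-1)+h(\Lambda-1)^2,\qquad h=\sum_{i=0}^{N-2}(N-1-i)t_*^i\le2(N-1).$$
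Consequently $A'(1)=m+2N+2h-N^2<0$ for all $t_*$. When $t_*=\frac12$, taking the real part of $P(\zeta(\frac12))$ gives $A(\frac12)\ge2^{-m}(N/2-1)^2>1$.

Fix a small $\varepsilon$, and then $t_0<1$ close to $1$. By continuity and compactness, $A(t_0)>1$ for every $t_*$, and $A(t_*)-A(t_0)$ is positive at $t_*=\frac12$. It is negative at $t_*=0$, so it vanishes for some $t_*\in\,]0,\frac12[$. The resulting measure has four nodes, and Lemma C.1(a) applies. ∎
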